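# The cost of unknown initial conditions in learning nonparametric ordinary differential equations from noisy data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the vector field of $\dot x=f(x)$ in $\mathbb R^d$ can be learned from $n$ trajectories, each observed $m$ times on a fixed time interval, when the initial conditions and the noise law are unknown. The field lies in a ball of a Matérn reproducing kernel Hilbert space (RKHS) of Sobolev order $\beta>d/2+1$. The noise is i.i.d. and sub-Gaussian with scale $\sigma\le1$, and the initial conditions fill the region of interest evenly at a scale $\delta\gtrsim(\log n/n)^{1/d}$. For equally spaced observations, the minimax $L^2$ error is of order $\rho^\beta$, where
$$\rho=\max\Big\{\delta,\ \frac1m,\ \Big(\frac{\tau^2}{n}\Big)^{\frac1{2\beta+2+d}},\ \frac{\tau}{\sqrt{\log(e+n\tau^{2\beta+d})}}\Big\},\qquad \tau=\frac{\sigma}{\sqrt m}.$$
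Revealing the initial conditions removes exactly the last term. The rate is attained by an explicit estimator, whose error bound also holds for quasi-uniform, subject-specific observation times.

## 1. Introduction

### 1.1. Description of the problem and related works

A longitudinal study follows many subjects, each through a limited number of noisy measurements. Lahouel et al. [1] model such data by an ordinary differential equation (ODE) with a common vector field in an RKHS and one unknown initial condition per subject. Their motivating data set, on amyloid accumulation, has 179 subjects with about three visits each. Their theorem concerns the fitted curve of a single densely observed subject. It leaves open how well the vector field itself can be recovered, and how far additional subjects can make up for few visits.

The closest theory assumes known initial conditions. Schötz [2] and Schötz and Siebel [3] obtain the optimal exponent $\beta/(2\beta+2+d)$ in the total number of observations, for many very short trajectories or a few long ones. Their short-trajectory estimator regresses on the initial conditions. Their long-trajectory estimator smooths each curve separately, so its stochastic error does not decrease with the number of curves. Henneuse [4] regresses the flow on random initial values and obtains rates that are optimal up to logarithms. The consistency theorem of Paul, Peng and Burman [5] also assumes observed initial conditions. Yi, Balakrishnan and Mena [6] find the joint minimax rate in $n$ and $m$ for noiseless trajectories of time-dependent gradient fields.

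Unknown initial conditions are incidental parameters in the sense of Neyman and Scott [7]. In parametric likelihood models, the bias they cause can be removed to any fixed order [8]. Here they also create an errors-in-variables problem, because the points at which $f$ is evaluated are uncertain. Gaussian errors of fixed size in a covariate force logarithmic rates [9], and deconvolution with shrinking errors is studied in [10]. We locate the transition between this behavior and that of [2, 3]. It resembles the sparse-to-dense transition of functional data analysis [11], but has a different cause.

Our estimator combines several existing ideas: deconvoluting kernels and their local polynomial form [12, 13], recovery of a noise law from replicates [14, 15], instruments made from interleaved samples [16], and transfer of the time derivative to a test function [17]. Our lower bounds use the conjugated constant flows of [3].

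### 1.2. Main contributions

Under the assumptions of Section 3:

1. We find the minimax rate for equally spaced visits, with no logarithmic gap, jointly in $n$, $m$, $\sigma$ and $\delta$. We do so for both unknown and known initial conditions.
2. We construct an estimator that attains the rate without knowing the noise law. The lower bounds hold even for known Gaussian noise.
3. At a fixed noise level and a given total number of measurements, we show that unknown initial conditions square the number of equally spaced visits needed to reach the rate of [2, 3].
4. We show that, at a fixed noise level, no schedule with a bounded number of visits per subject gives a polynomial worst-case rate.

Section 2 describes the model and the algorithm. Section 3 states the results, and Section 4 discusses their limits. Appendices A and B prove the upper and lower bounds.

## 2. Model and algorithm

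### 2.1. Background on the RKHS

Fix $\beta>d/2+1$. Let $H$ be the space of fields $f:\mathbb R^d\to\mathbb R^d$ with
$$\|f\|_H^2=\int(1+|\omega|^2)^\beta|\mathcal Ff(\omega)|^2d\omega<\infty,$$
where $\mathcal F$ is the Fourier transform. This is the RKHS of a separable Matérn kernel. The Cauchy–Schwarz inequality gives
$$\int(1+|\omega|)\,|\mathcal Ff(\omega)|\,d\omega\le C\|f\|_H.\tag{1}$$
Hence one constant $L$ bounds the supremum and the Lipschitz constant of every $f$ with $\|f\|_H\le R$. Solutions therefore exist and are unique, as in [1, Lemma 1].

### 2.2. Notations

For $1\le i\le n$ and $1\le j\le m$ we observe
$$y_{ij}=x_i(t_{ij})+\epsilon_{ij},\qquad \dot x_i=f(x_i),\qquad x_i(0)=a_i.\tag{2}$$
The times $t_{ij}\in[0,T]$ are known, and the $a_i$ are unknown parameters. We write $B_r$ for the closed ball of radius $r$ about the origin, and we estimate $f$ on $B_1$.

The algorithm has a bandwidth $h$ and a small constant $\eta$. Suppose that each subject has a visit in every closed subinterval of $[0,T]$ of length $MT/m$. Put
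$$k=\lceil\beta\rceil,\quad b=k+6,\quad \Delta=2MT/m,\quad s_l=bl\Delta,\quad J=\lfloor\eta/(b\Delta)\rfloor .$$
For $1\le r\le b$ and $0\le l\le J+2k$, let $Y^r_{il}$ be the first observation of subject $i$ in the time interval $[s_l+r\Delta,\ s_l+(r+\frac12)\Delta]$. This defines $b$ interleaved *series* with independent noise. The symbol $\operatorname{av}_l$ denotes the average over $0\le l<J$, and $\operatorname{av}_{i,l}$ also averages over subjects.

### 2.3. Labels and the noise law

The *label* $Z_i^r=\operatorname{av}_lY^r_{il}$ indicates which trajectory subject $i$ follows. Its error is an average of $J$ noise terms, so the law of this error depends on neither $f$ nor $a_i$. We estimate the characteristic function of the error divided by $h$ from series 1–3:
$$S(v)=\operatorname{av}_{i,l}e^{\mathrm iv\cdot(Y^1_{il}-Y^2_{il})},\qquad S_1(v)=\operatorname{av}_{i,l}\mathrm i(Y^1_{il}-Y^3_{il})e^{\mathrm iv\cdot(Y^1_{il}-Y^2_{il})},$$
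$$\hat\varphi(v)=\exp\Big(\frac1h\int_0^1v\cdot\frac{S_1}{S}\Big(\frac{sv}{Jh}\Big)ds\Big),\qquad |v|\le1.\tag{3}$$

Let $p(u)=(u^\alpha)_{|\alpha|<k}$ be the vector of monomials, with first entry $1$. Fix a Schwartz function $K\ge0$ with $K\ge1$ on $B_1$ and Fourier support in the open unit ball. The square of a suitable band-limited function will do. Write $K(u)p(u)=\int e^{\mathrm iv\cdot u}\mathbf k(v)\,dv$ and define
$$W^r_i(\zeta)=\operatorname{Re}\int e^{\mathrm iv\cdot(Z_i^r-\zeta)/h}\,\frac{\mathbf k(v)}{\hat\varphi(v)}\,dv.\tag{4}$$

### 2.4. Finding the trajectories that pass through a point

To pool information over time, we need the label of the trajectory that is at $x$ at time $s_l$. Split $\{0,\dots,J-1\}$ into runs of consecutive indices, each of size between $\lfloor\eta h/\Delta\rfloor$ and twice that number. Let $\bar Y_{il}$ be the average of series 5 over the run containing $l$. Let $w_i(z)$ be the first entry of $W^4_i(z)/(nh^d)$. On the grid $\mathcal G=\eta h\mathbb Z^d\cap B_{3/2}$, set
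$$\hat G_l(z)=z+\frac{\sum_iw_i(z)(\bar Y_{il}-Z^5_i)}{\sum_iw_i(z)}.\tag{5}$$
Let $\zeta^0_l$ minimize $|\hat G_l(z)-x|$ over $\mathcal G$, with a fixed rule for ties. Make this path Lipschitz by setting, coordinate by coordinate,
$$\zeta_l=\min_{0\le l'<J}\big(\zeta^0_{l'}+2L|s_l-s_{l'}|\big).\tag{6}$$

### 2.5. Local instrumental regression

For $r\ge7$, interpolate $Y^r_{il},\dots,Y^r_{i,l+k}$ at their observation times by a polynomial of degree at most $k$. Let $X^r_{il}$ be its value at $s_l$. The interpolation weights are bounded, since the nodes are at least $\Delta$ apart and within $O(\Delta)$ of $s_l$.

Choose $c_0,\dots,c_k$ so that $\sum_jc_jP(j)=P'(0)$ for all polynomials $P$ of degree at most $k$. The velocity estimate is
$$V_{il}=\frac1{b\Delta}\sum_{j=0}^kc_jX^7_{i,l+j}.$$
To estimate $p(x_i(s_l)-x)$, write each monomial as a product of coordinates, and take its $j$th factor from $X^{7+j}_{il}-x$. Call the resulting vector $\Pi_{il}$. The factors are independent, so the noise adds no bias. With the instruments $W_{il}=\sin(\pi l/J)\,W^6_i(\zeta_l)$, put
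$$\hat\Gamma=\frac1{nh^d}\sum_i\operatorname{av}_lW_{il}\Pi_{il}^T,\qquad \hat\Sigma=\frac1{nh^d}\sum_i\operatorname{av}_lW_{il}V_{il}^T.\tag{7}$$

**Algorithm 1** (estimation of $f(x)$ for $x\in B_1$).

1. Compute (3)–(7). If $h>\eta$, or if a denominator vanishes, return $0$ instead.
2. Compute $\hat\theta=(\hat\Gamma^T\hat\Gamma+h^{2\beta}I)^{-1}\hat\Gamma^T\hat\Sigma$.
3. Return $\hat f(x)$, the projection onto $B_L$ of the first row $\hat\theta_0$ of $\hat\theta$.

If the initial conditions are known, replace $Z_i^r$ by $a_i$ and $\hat\varphi$ by $1$.

## 3. Optimality of the solution: A finite sample result

Let $\sigma,\delta\in(0,1]$ and $M\ge1$. The assumptions are:

- $\mathbf A_1$: $\|f\|_H\le R$.
- $\mathbf A_2$: The $\epsilon_{ij}$ are i.i.d. and centered, with $\mathbb Ee^{v\cdot\epsilon_{ij}}\le e^{\sigma^2|v|^2/2}$ for all $v\in\mathbb R^d$.
- $\mathbf A_3$: The $a_i$ lie in $B_4$. Every ball of radius $\delta$ contains at most $Mn\delta^d$ of them, and at least $n\delta^d/M$ if its center is in $B_2$.
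- $\mathbf A_4$: The visits of each subject are at least $T/(Mm)$ apart and meet every closed subinterval of $[0,T]$ of length $MT/m$.

For example, suppose the $a_i$ are i.i.d. with a bounded density on $B_4$ that is bounded away from zero on $B_3$. Then $\mathbf A_3$ holds with high probability for some $M$ and $\delta\asymp(\log n/n)^{1/d}$.

For given observation times, define the minimax risk
$$\mathcal R=\inf_{\hat f}\ \sup\ \big(\mathbb E\|\hat f-f\|^2_{L^2(B_1)}\big)^{1/2}.$$
The supremum is over the fields, noise laws and initial conditions satisfying $\mathbf A_1$–$\mathbf A_3$. Let $\mathcal R_0\le\mathcal R$ be the same risk when $\hat f$ may also use the $a_i$. Put $\tau=\sigma/\sqrt m$ and
$$\rho_0=\max\Big\{\delta,\frac1m,\Big(\frac{\tau^2}n\Big)^{\frac1{2\beta+2+d}}\Big\},\qquad\rho_1=\frac\tau{\sqrt{\log(e+n\tau^{2\beta+d})}},\qquad\rho=\max\{\rho_0,\rho_1\}.$$
The lower bounds require, for a sufficiently large $M_0$ depending only on $d$,
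$$M\ge M_0,\qquad n\delta^d\ge M_0\log(en).\tag{8}$$
Throughout, $c$ and $C$ are positive constants that depend only on $d,\beta,R,T,M$.

**Theorem 1.** *Assume $\mathbf A_4$.*

*(i) We have $\mathcal R\le C\rho^\beta$ and $\mathcal R_0\le C\rho_0^\beta$. Algorithm 1 attains these bounds when $\eta$ is a small constant and $h$ is a large constant multiple of $\rho$, respectively $\rho_0$.*

*(ii) Assume also (8). If $t_{ij}=jT/m$, then $\mathcal R\ge c\rho^\beta$ and $\mathcal R_0\ge c\rho_0^\beta$. For any other schedule satisfying $\mathbf A_4$, these inequalities hold provided that $\rho>1/m$, respectively $\rho_0>1/m$.*

**Theorem 2.** *Assume (8). For arbitrary observation times in $[0,T]$,*
$$\mathcal R\ge c\,\min\Big\{\frac\tau{\sqrt{\log(en)}},\ \frac1{\log(en)}\Big\}^\beta .$$

All these lower bounds remain true if the noise is known to be $N(0,\sigma^2I)$.

The number $\rho$ is the finest spatial scale at which $f$ can be resolved. The three terms of $\rho_0$ come from the gaps between subjects, the gaps between visits, and the differentiation of noisy data. The term $\rho_1$ arises because the position of a subject is uncertain by about $\tau$, however many other subjects there are.

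**Corollary 1.** *Let $\sigma=1$, $t_{ij}=jT/m$ and $m_*=(nm)^{1/(2\beta+2+d)}$. Consider a sequence of designs satisfying (8) and $\delta\lesssim1/m_*$. Then:*

*(a) $\mathcal R_0\asymp(nm)^{-\beta/(2\beta+2+d)}$ if and only if $m\gtrsim m_*$.*

*(b) $\mathcal R\asymp(nm)^{-\beta/(2\beta+2+d)}$ if and only if $m\gtrsim m_*^2$, that is, $m\gtrsim n^{2/(2\beta+d)}$.*

*(c) If $\log n\le m\le n^\gamma$ for a fixed $\gamma<2/(2\beta+d)$, then $\mathcal R\asymp(m\log n)^{-\beta/2}$.*

*Proof.* We have $\rho_0\asymp\max\{1/m,1/m_*\}$, which gives (a). With $w=m_*^2/m$,
$$(\rho_1m_*)^2=\frac{w}{\log(e+w^{\beta+1+d/2})}.$$
This is bounded exactly when $w$ is, which gives (b). In case (c), $\rho_1\asymp(m\log n)^{-1/2}\gtrsim\rho_0$. ∎

We outline the proofs of the theorems. Averaging over a short time window turns the unknown initial condition into a label with exactly additive noise. The label enters only through the instruments, which must be correlated with the state but need not be accurate to order $h^\beta$. Rough estimates of the noise law and of the flow are therefore enough. The squared bias is of order $h^{2\beta}$, and the variance is at most of order $e^{C\tau^2/h^2}\tau^2/(nh^{d+2})$.

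For the lower bounds, we make the speed oscillate on a scale smaller than $\tau$. The data may reveal the presence of the oscillation, but its sign is hidden by the uncertain positions of the subjects.

## 4. Discussion

In the setting of Corollary 1, a study with too few visits per subject gains only logarithmically from further recruitment, while it gains polynomially from further visits. The threshold falls as smoothness increases. In particular, the Gaussian RKHS used in [1] embeds in every Sobolev space. On its balls, Theorem 1(i) gives the rate $(nm)^{-1/2+\varepsilon}$ for every $\varepsilon>0$, provided that $\delta\asymp(\log n/n)^{1/d}$ and $m$ lies between two positive powers of $n$.

The results concern worst-case risk, and particular fields may be easier to learn. The bandwidth uses the class parameters, including $\beta$, $\sigma$ and $\delta$. Algorithm 1 is designed to establish the rate: its constants are large, and it returns zero for small $m$. We make no claim about the penalty algorithm of [1]. We also do not determine the rate for irregular schedules when $\rho=1/m$.

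## Appendix A. The upper bound

### A.1. Conventions and geometry of the labels

We first fix $\eta$ small, and then take $h=C_*\rho$ with $C_*$ large. Constants $c$, $C$ and those implied by $O(\cdot)$ depend on neither choice. Constants $C_\eta$ may depend on $\eta$, but not on $C_*$. We take $C_*$ large enough that
$$\Delta\le\eta^2h,\qquad\delta\le\eta h.$$
If $h>\eta$, then $\rho$ is bounded below and the zero estimator suffices. So assume $h\le\eta$. Then $Jh\ge1$ and $\sigma^2/J\le C_\eta\tau^2$, and all the visits used lie in $[0,2\eta]\subset[0,T]$.

Write $\langle u\rangle=1+|u|$, $N_0=k+2d+2$ and $q=4\beta+2d+2$. Matrices carry the Frobenius norm, and $\|\cdot\|_r$ is the $L^r(\mathbb P)$ norm. For independent centered vectors $\xi_j$ and $r\ge2$, the Marcinkiewicz–Zygmund and Minkowski inequalities give
$$\Big\|\sum_j\xi_j\Big\|_r\le C_r\Big(\sum_j\|\xi_j\|_r^2\Big)^{1/2}.\tag{A.1}$$
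This extends to $k$-dependent sequences by splitting the indices modulo $k+1$.

Let $\Phi_t$ be the flow of $f$. For $t\le2\eta$, the supremum and the Lipschitz constant of $\Phi_t-\mathrm{id}$ are at most $C\eta$. Consequently
$$\Psi=\operatorname{av}_l\Phi_{s_l}\qquad\text{and}\qquad G_l=\Phi_{s_l}\circ\Psi^{-1}$$
are bijections of $\mathbb R^d$, and the same two bounds hold for $\Psi^{\pm1}-\mathrm{id}$ and $G_l^{\pm1}-\mathrm{id}$. Since $G_l^{-1}=\Psi\circ\Phi_{-s_l}$,
$$|G_l^{-1}(x)-G_{l'}^{-1}(x)|\le2L|s_l-s_{l'}|.\tag{A.2}$$
Put $z_i=\Psi(a_i)$. Then $x_i(s_l)=G_l(z_i)$ and $\mathbb EZ_i^r=z_i+O(\Delta)$.

**Lemma 1.** *Let $\zeta\in\mathbb R^d$ and $u_i=(z_i-\zeta)/h$. Then $\sum_i\langle u_i\rangle^{-d-1}\le Cnh^d$. If $\zeta\in B_{3/2}$, then also*
$$\frac1{nh^d}\sum_iK(u_i)p(u_i)p(u_i)^T\succeq cI.$$

*Proof.* We use $\mathbf A_3$, covering and packing by balls of radius $\delta$, and the bounds on $\Psi$. They show that a ball of radius $r\ge2\delta$ contains at most $Cnr^d$ of the $z_i$, and at least $cnr^d$ if it lies in $B_{7/4}$. Summing over dyadic shells gives the first claim.

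A polynomial of degree less than $k$ with unit coefficient vector has supremum at least $c$ and gradient at most $C$ on $B_1$. Its absolute value therefore exceeds a positive constant on some ball of fixed radius inside $B_1$. That ball contains at least $cnh^d$ of the $u_i$, and $K\ge1$ there. ∎

### A.2. The deconvolved weights

**Lemma 2.** *There is an event $E_1$, determined by series 1–3, with $\mathbb P(E_1^c)\le C_\eta h^{2\beta}$, on which the following holds conditionally on those series. For $r\in\{4,6\}$, $\zeta\in\mathbb R^d$ and $u=(z_i-\zeta)/h$,*
$$|\mathbb EW_i^r(\zeta)-K(u)p(u)|\le C\eta\langle u\rangle^{-N_0},\tag{A.3}$$
$$\|W_i^r(\zeta)\|_q+h\|\nabla W_i^r(\zeta)\|_q\le\Lambda\langle u\rangle^{-N_0},\tag{A.4}$$
$$\|W_i^r(\zeta)-\mathbb EW_i^r(\zeta)\|_q\le\Lambda\frac\tau h\langle u\rangle^{-N_0},\tag{A.5}$$
*where $\Lambda=C_\eta e^{C_\eta\tau^2/h^2}$. If $C_*$ is large enough, then*
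$$\nu:=\Lambda\tau(nh^{d+2})^{-1/2}\le C_\eta h^\beta.\tag{A.6}$$

*Proof.* Let $|\cdot|_*$ be the norm of $C^{N_0}(B_1)$, and let $\chi$ be the characteristic function of $\epsilon_{ij}$. On $B_1$ we have $|\chi-1|\le1/2$, and the derivatives of $\log\chi$ of orders $2,\dots,N_0$ are $O(\sigma^2)$. Moreover $\log\chi$ and its gradient vanish at $0$. The variable $\xi=(Z_i^r-\mathbb EZ_i^r)/h$ has characteristic function $\varphi(v)=\chi(v/(Jh))^J$. Hence
$$|\log\varphi|_*\le C\sigma^2/(Jh^2)\le C_\eta\tau^2/h^2.$$

Let $\mu_0$ and $\mu_1$ be the functions $S$ and $S_1$ computed without noise. Then $|\mu_0-1|_*+|\mu_1|_*\le C\Delta$. Independence and centering of the noise give
$$\mathbb ES=|\chi|^2\mu_0,\qquad\mathbb ES_1=|\chi|^2(\mu_0\nabla\log\chi+\mu_1).$$
Consider any derivative, of order at most $N_0+d$, of a summand of $S$ or $S_1$. Uniformly on $B_1$, it differs from its noiseless value by $O(\sigma)$ in $L^q$. By (A.1) and Sobolev embedding on $B_1$,
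$$\big\|\,|S-\mathbb ES|_*+|S_1-\mathbb ES_1|_*\big\|_q\le C\sigma/\sqrt{nJ}\le C_\eta h^2.$$
Let $E_1$ be the event that this sum is at most $\eta h$. Markov's inequality gives the stated probability. On $E_1$ we have $|S_1/S-\nabla\log\chi|_*\le C\eta h$. Replacing $S_1/S$ by $\nabla\log\chi$ in (3) gives exactly $\varphi$. Since $Jh\ge1$, it follows that
$$|\varphi/\hat\varphi-1|_*\le C\eta,\qquad|1/\hat\varphi|_*\le Ce^{C_\eta\tau^2/h^2}.$$

Write $W_i^r(\zeta)=\tilde K(u'+\xi)$, where $\tilde K(u)=\operatorname{Re}\int e^{\mathrm iv\cdot u}\mathbf k/\hat\varphi\,dv$ and $u'=u+O(\eta)$ is deterministic. Its mean is $\operatorname{Re}\int e^{\mathrm iv\cdot u'}\mathbf k\varphi/\hat\varphi\,dv$. Integrating by parts $N_0$ times gives (A.3), as well as
$$|\tilde K(u)|+|\nabla\tilde K(u)|\le Ce^{C_\eta\tau^2/h^2}\langle u\rangle^{-N_0}.$$
We have $\langle u'+\xi\rangle^{-N_0}\le C\langle u\rangle^{-N_0}\langle\xi\rangle^{N_0}$, and each fixed moment norm of $\xi$ is at most $C_\eta\tau/h$. This proves (A.4). The mean value theorem, applied to $\tilde K(u'+\xi)-\tilde K(u')$, proves (A.5).

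Finally, put $\lambda=\tau^2/\rho^2$ and $\Theta=n\rho^{2\beta+2+d}/\tau^2\ge1$. Since $\rho\ge\rho_1$,
$$e^\lambda\le e+\Theta\lambda^{\beta+1+d/2}\le C\Theta e^{\lambda/2}.$$
For large $C_*$, we obtain $\nu^2h^{-2\beta}\le C_\eta e^{\lambda/2}/\Theta\le C_\eta$. ∎

### A.3. The path of labels

**Lemma 3.** *There is an event $E_2\subset E_1$, determined by series 1–5, with $\mathbb P(E_2^c)\le C_\eta h^{2\beta}$, on which, for all $x\in B_1$ and all $l$,*
$$|\zeta_l-G_l^{-1}(x)|\le C\eta h,\qquad|\zeta_{l+1}-\zeta_l|\le C\Delta.$$

*Proof.* Condition on series 1–3 and assume $E_1$. Fix $z\in\mathcal G$ and one index $l$ in each run. Put $u_i=(z_i-z)/h$ and $D_i=\bar Y_{il}-Z_i^5-(G_l(z)-z)$, so that
$$\hat G_l(z)-G_l(z)=\frac{\sum_iw_iD_i}{\sum_iw_i}.$$
The variables $D_i$ and $w_i$ are independent. A run lasts $O(\eta h)$, and $G_l-\mathrm{id}$ is $C\eta$-Lipschitz. Therefore
$$|\mathbb ED_i|\le C\eta h\langle u_i\rangle,\qquad\|D_i-\mathbb ED_i\|_q\le C_\eta\tau/\sqrt h.$$
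By Lemma 1 and (A.3), the denominator has mean at least $c$, and the numerator has mean $O(\eta h)$. By (A.1) and (A.4)–(A.6), their centered $L^q$ norms are at most $C\nu\le C_\eta h$ and $C_\eta\nu\sqrt h\le C_\eta h^{3/2}$, respectively.

Hence $|\hat G_l(z)-G_l(z)|\le C\eta h$, except with probability $C_\eta h^{q/2}$. There are at most $C_\eta h^{-d-1}$ pairs of a grid point and a run, so a union bound defines $E_2$. The estimate extends to every $l$, because within a run $\hat G_l$ is constant and $G_l$ varies by $O(\eta h)$.

The point $G_l^{-1}(x)$ is within $C\eta h$ of $\mathcal G$. Thus $|G_l(\zeta_l^0)-x|\le C\eta h$, and so $|\zeta_l^0-G_l^{-1}(x)|\le C\eta h$. The operation (6) does not increase coordinatewise supremum distances between paths, and by (A.2) it fixes the path $G_l^{-1}(x)$. Each coordinate of its output is $2L$-Lipschitz in $s_l$. Both claims follow. ∎

### A.4. Approximation of the vector field

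Define $g$ by $\mathcal Fg=1_{\{|\omega|\le1/h\}}\mathcal Ff$. Then $\|g\|_H\le R$, and (1) gives $|\partial^\alpha g|\le Ch^{1-|\alpha|}$ for $|\alpha|\ge1$. For a function $F$, write $F^*(x)=\sup_y|F(y)|\langle(y-x)/h\rangle^{-d-1}$. Put
$$\Omega=\big(|f-g|+h^k|\nabla^kg|+h^k|(g\cdot\nabla)^kg|\big)^*.$$

**Lemma 4.** $\|\Omega\|_{L^2(\mathbb R^d)}\le Ch^\beta$.

*Proof.* We first show that
$$\|F^*\|_{L^2}^2\le C\int(1+|h\omega|^2)^\beta|\mathcal FF|^2d\omega.\tag{A.7}$$
By scaling we may take $h=1$. Write $F=\mathcal B*w$, where $\mathcal B$ is the Bessel kernel of order $\beta$. This kernel is square integrable and decays exponentially. By Cauchy–Schwarz, $|F(y)|^2\le C\int|w(v)|^2\langle y-v\rangle^{-2d-2}dv$. Hence $F^*(x)^2\le C\int|w(v)|^2\langle x-v\rangle^{-2d-2}dv$, and integration in $x$ gives (A.7).

For $F=f-g$, the right side of (A.7) is at most $Ch^{2\beta}$. The functions $\nabla^kg$ and $(g\cdot\nabla)^kg$ have Fourier support in $B_{(k+1)/h}$, so it suffices to bound their $L^2$ norms by $Ch^{\beta-k}$. For the first this is immediate. The second is a sum of products of $k+1$ derivatives of $g$, whose orders $k_j$ sum to $k$. On the Fourier side, use $\prod_j|\omega_j|^{k_j}\le\sum_j|\omega_j|^k$ and Young's inequality. This gives the bound $C\|\mathcal Fg\|_{L^1}^k\|\nabla^kg\|_{L^2}\le Ch^{\beta-k}$. ∎

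### A.5. Proof of Theorem 1(i)

Fix $x\in B_1$, condition on series 1–5, and assume $E_2$. The instruments now depend only on series 6, so they are independent of $V_{il}$ and $\Pi_{il}$. Let $\Gamma=\mathbb E\hat\Gamma$ and $\Sigma=\mathbb E\hat\Sigma$. Let $\theta=\theta(x)$ be the matrix with rows $\partial^\alpha g(x)/\alpha!$, $|\alpha|<k$. Abbreviate $y=x_i(s_l)$ and $u=u_{il}=(z_i-\zeta_l)/h$. By Lemma 3,
$$(y-x)/h=u+O(\eta\langle u\rangle).$$

*Step 1: invertibility.* Trajectories are $L$-Lipschitz, so $\mathbb EX^r_{il}=y+O(\Delta)$ and $|\mathbb EV_{il}|\le C$. Independence of the factors gives
$$h^{-|\alpha|}\,\mathbb E\Pi_{il}^\alpha=u^\alpha+O(\eta\langle u\rangle^k).$$
With (A.3) and Lemma 1, this yields
$$\Gamma\operatorname{diag}(h^{-|\alpha|})=\operatorname{av}_l\frac{\sin(\pi l/J)}{nh^d}\sum_iK(u_{il})p(u_{il})p(u_{il})^T+O(\eta).$$
For small $\eta$, the least singular value of this matrix is at least $c$. Thus every matrix $\vartheta$, with first row $\vartheta_0$, satisfies
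$$|\vartheta_0|\le C|\Gamma\vartheta|.\tag{A.8}$$

*Step 2: bias.* Put $F_{il}=\langle u\rangle^{d+1}\Omega(x)$. Let $\tilde x$ solve $\dot{\tilde x}=g(\tilde x)$ with $\tilde x(s_l)=y$. On $[s_l,s_{l+2k+2}]$, both $x_i$ and $\tilde x$ stay within $h$ of $y$, and Grönwall's inequality gives $|x_i-\tilde x|\le C\Delta F_{il}$.

We have $\tilde x^{(k+1)}=((g\cdot\nabla)^kg)(\tilde x)$ and $\Delta\le h$. On the same interval, $\tilde x$ is therefore within $C\Delta F_{il}$ of its Taylor polynomial of degree $k$ at $s_l$. Our interpolation and differentiation rules are exact on that polynomial. Hence
$$|\mathbb EX^r_{il}-y|\le C\Delta F_{il},\qquad|\mathbb EV_{il}-g(y)|\le CF_{il}.$$
For $|\alpha|\ge1$, the first inequality implies
$$|\mathbb E\Pi^\alpha_{il}-(y-x)^\alpha|\le C(h\langle u\rangle)^{|\alpha|-1}\Delta F_{il},$$
while $|\theta_\alpha|\le Ch^{1-|\alpha|}$. Taylor's formula also gives $|g(y)-\theta^Tp(y-x)|\le C\langle u\rangle^kF_{il}$. Together these bounds show that
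$$|\mathbb EV_{il}-\theta^T\mathbb E\Pi_{il}|\le C\langle u\rangle^{k+d+1}\Omega(x).$$
Since $|\mathbb EW_{il}|\le C\langle u\rangle^{-N_0}$, Lemma 1 gives
$$|\Sigma-\Gamma\theta|\le C\Omega(x).\tag{A.9}$$

*Step 3: fluctuations.* Outside $0\le l<J$, extend $W_{il}$ by zero and $\zeta_l$ by its end values. Put $\gamma_i^2=J^{-1}\sum_{l=0}^{J+k-1}\langle u_{il}\rangle^{-2N_0}$, so that $\sum_i\gamma_i^2\le Cnh^d$. The centered contribution of subject $i$ to $nh^d\hat\Sigma$ is
$$\operatorname{av}_l(W_{il}-\mathbb EW_{il})\mathbb EV_{il}^T+\frac1J\sum_{l=0}^{J+k-1}W'_{il}(X^7_{il}-\mathbb EX^7_{il})^T,\qquad W'_{il}=\frac1{b\Delta}\sum_jc_jW_{i,l-j}.$$
By (A.5), the first term has $L^4$ norm at most $C\Lambda\gamma_i\tau/h$.

For the second term, note that $\sum_jc_j=0$, and that the sine factor and $\zeta_l$ change by at most $C_\eta\Delta$ per step. So (A.4) gives $\|W'_{il}\|_4\le C_\eta\Lambda h^{-1}\langle u_{il}\rangle^{-N_0}$. The variables $X^7_{il}-\mathbb EX^7_{il}$ are $k$-dependent in $l$ and have $L^4$ norm $O(\sigma)$. Applying (A.1) conditionally on series 6, and then Minkowski's inequality, bounds the second term by $C_\eta\Lambda\gamma_i\tau/h$ in $L^4$.

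The same bound holds for the contribution to $nh^d\hat\Gamma$, with no summation by parts. Indeed, the states are bounded, so $|\mathbb E\Pi_{il}|\le C$, and the variables $\Pi_{il}-\mathbb E\Pi_{il}$ are $k$-dependent with $L^4$ norm $O(\sigma)$. Summing over subjects with (A.1), we obtain
$$\|\hat\Sigma-\Sigma\|_4+\|\hat\Gamma-\Gamma\|_4\le C_\eta\nu\le C_\eta h^\beta.\tag{A.10}$$

*Step 4: conclusion.* Let $Q=|\hat\Sigma-\hat\Gamma\theta|+h^\beta|\theta|$. The matrix $\hat\theta$ minimizes $|\hat\Sigma-\hat\Gamma\vartheta|^2+h^{2\beta}|\vartheta|^2$. Hence $|\hat\Gamma(\hat\theta-\theta)|\le2Q$ and $|\hat\theta-\theta|\le2Qh^{-\beta}$. By (A.8),
$$|\hat\theta_0-g(x)|\le CQ\big(1+h^{-\beta}|\hat\Gamma-\Gamma|\big).$$
Now use Cauchy–Schwarz, (A.9), (A.10) and $|f-g|\le\Omega$. Projection onto $B_L$ cannot increase the error, so
$$\|\hat f(x)-f(x)\|_2\le C_\eta\big(\Omega(x)+h^\beta(1+|\theta(x)|)\big).$$
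Square and integrate over $B_1$. Lemma 4 applies, and $\int|\theta|^2\le C$ because $k-1<\beta$. The result is at most $C_\eta h^{2\beta}$. The event $E_2^c$ contributes at most $C_\eta h^{2\beta}$ as well, since the loss is bounded.

If the initial conditions are known, take $\Psi=\mathrm{id}$ and $h=C_*\rho_0$. Then $W_i^r(\zeta)=K(u)p(u)$, so Lemma 2 holds with $\Lambda=C$. The rest of the proof is unchanged. ∎

## Appendix B. The lower bounds

The noise is $N(0,\sigma^2I)$ throughout, and (8) is assumed.

### B.1. Three tools

We use Assouad's lemma [18, Chapter 2] in the following form. Let fields $f_\theta$ be indexed by signs $\theta_Q$ attached to disjoint sets $Q\subset B_1$. Suppose that $f_\theta|_Q$ depends only on $\theta_Q$, and that its two versions are at $L^2(Q)$ distance $d_Q$. If flipping any one sign changes the law of the data by at most $3/4$ in total variation, then the squared minimax risk is at least $c\sum_Qd_Q^2$. The laws may be mixtures over admissible initial conditions. A single set $Q$ gives the two-point method.

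Next we construct the fields. Fix $\chi_0\in C_c^\infty(\mathbb R^d)$ equal to $1$ on $B_6$. Choose $v=v_0e_1$, with $0<v_0\le1/T$, so that $f_0=\chi_0v$ satisfies $\|f_0\|_H\le R/2$. Let $0<h\le1$. Let $\psi$ be a smooth function supported in the interior of $B_6$, with $|\partial^\alpha\psi|\le Ch^{-|\alpha|}$ for $|\alpha|\le k+1$. For a small constant $\kappa$, always chosen last, put
$$\varepsilon=\kappa h^{\beta+1},\qquad\Xi_\psi=\mathrm{id}+\varepsilon\psi e_1,\qquad f_\psi=f_0+\varepsilon(\partial_1\psi\circ\Xi_\psi^{-1})\,v.$$

**Lemma 5.** *For small $\kappa$, the map $\Xi_\psi$ moves points by at most $1/2$, and it and its inverse are $2$-Lipschitz. Moreover, $\|f_\psi\|_H\le R$ and*
$$\|f_\psi-f_0-\varepsilon\,\partial_1\psi\,v\|_\infty\le C\kappa^2h^{2\beta}.\tag{B.1}$$
*For $U\in B_4$, the curve $\Xi_\psi(U+tv)$, $0\le t\le T$, is a trajectory of $f_\psi$.*

*Proof.* After rescaling space by $h$, the map $\Xi_\psi$ is within $C\kappa$ of the identity in $C^{k+1}$. This gives the first assertion. It also gives $|\partial^\alpha(f_\psi-f_0)|\le C\kappa h^{\beta-|\alpha|}$ for $|\alpha|\le k$. The difference is supported in $B_6$, so interpolation between $L^2$ and the Sobolev space of order $k$ yields $\|f_\psi-f_0\|_H\le C\kappa$.

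The left side of (B.1) is at most $C\varepsilon^2\|\nabla^2\psi\|_\infty\|\psi\|_\infty$. The last assertion follows by differentiation, since $\Xi_\psi(B_6)=B_6$. ∎

We call $\psi(x)=\sin(x_1/h)\chi_1(x)$ the *sine perturbation*, where $\chi_1$ is a fixed smooth cutoff equal to $1$ on $B_5$ and supported in the interior of $B_6$. By (B.1), it satisfies $\|f_\psi-f_{-\psi}\|_{L^2(B_1)}\ge c\kappa h^\beta$.

**Lemma 6.** *Let $U_1,\dots,U_n$ be i.i.d., each the sum of a uniform point of $B_3$ and an independent shift of length at most $1/2$. There is an event $\mathcal E$, determined by the $U_i$ and of probability at least $7/8$, on which $\mathbf A_3$ holds for all configurations $a_i=\Xi_\psi(U_i)$ and for all configurations with $|a_i-U_i|\le\delta/2$.*

*Proof.* Let $\mathcal E$ be the event that every ball of radius $2\delta$ contains at most $Mn\delta^d$ of the $U_i$, and every ball of radius $\delta/2$ centered in $B_{5/2}$ contains at least $n\delta^d/M$. This event implies both conclusions.

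The density of $U_i$ is at most $1/|B_3|$, with equality on $B_{5/2}$. Cover $B_4$ by grid cubes whose side is a small dimensional multiple of $\delta$. There are $O(\delta^{-d})=O(n)$ of them. Chernoff's bound for each cube and (8) give $\mathbb P(\mathcal E)\ge7/8$. ∎

Conditioning on $\mathcal E$ changes each law of the data by at most $1/8$ in total variation. When we use random initial conditions $\Xi_\psi(U_i)$, it therefore suffices to bound the unconditioned total variation by $1/2$.

### B.2. Known initial conditions

Fix a configuration $(U_i)$ in $B_3$ that belongs to $\mathcal E$. We treat whichever term of $\rho_0$ is largest.

*The term $\delta$.* Obtain $a_i$ by rounding the first coordinate of $U_i$ to $\delta\mathbb Z$. The fields $\pm\kappa\delta^\beta\sin(\pi x_1/\delta)\chi_0(x)e_1$ satisfy $\mathbf A_1$, by the interpolation used in Lemma 5. Both vanish at every $a_i$, so they produce the same data. Hence $\mathcal R_0\ge c\delta^\beta$.

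*The term $1/m$, for $t_{ij}=jT/m$.* This is the aliasing construction of [3]. Take $a_i=U_i$ and the sine perturbation with $2\pi h=v_0T/m$. By periodicity, both $f_\psi$ and $f_{-\psi}$ give $x_i(t_{ij})=a_i+t_{ij}v$. Hence $\mathcal R_0\ge cm^{-\beta}$.

*The third term.* Take $a_i=U_i$ and $h=\rho_0/(2\sqrt d)$. Pack $B_1$ with at least $ch^{-d}$ disjoint cubes $Q=x_Q+(0,h)^d$. Fix a nonzero $\psi_0\in C_c^\infty((0,1)^d)$, and use the perturbations
$$\psi=\sum_Q\theta_Q\,\psi_0\big((\cdot-x_Q)/h\big).$$
The map $\Xi_\psi$ preserves each cube, so $f_\psi|_Q$ depends only on $\theta_Q$. By (B.1), $d_Q^2\ge c\kappa^2h^{2\beta}|Q|$.

All trajectories equal $a_i+tv+O(\varepsilon)$. Flipping $\theta_Q$ changes $x_i(t_{ij})$ only if $a_i\in Q$ or $a_i+t_{ij}v$ is within $h$ of $Q$. The first case involves at most $Cnh^d$ subjects. The second involves at most $Cnh^{d-1}$ subjects, with at most $Chm$ visits each. These counts use $\mathbf A_3$, $\mathbf A_4$ and $h\ge c\max\{\delta,1/m\}$.

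The Kullback–Leibler divergence is thus at most $Cnmh^d\varepsilon^2/\sigma^2\le C\kappa^2$. Pinsker's inequality and Assouad's lemma give $\mathcal R_0\ge ch^\beta$.

### B.3. Proof of Theorem 2

Let $N=\lceil\log_2(2n)\rceil$ and $h=\pi^{-1}\min\{\tau/\sqrt N,1/N\}$. Let $\psi$ be the sine perturbation. For each subject, draw
$$U=U^0+\pi h(S-N/2)e_1,$$
where $U^0$ is uniform on $B_3$ and $S$ is an independent $\mathrm{Binomial}(N,1/2)$ variable. Under $f_{\pm\psi}$, start the subject at $\Xi_{\pm\psi}(U)$. Lemma 6 applies.

Reveal $U^0$, which can only increase the total variation. Only the first coordinates of the observations are then informative. They form the vector
$$\mathbf c+\pi hS\mathbf 1\pm(-1)^S\mathbf w+\sigma\mathbf g\in\mathbb R^m.$$
Here $\mathbf g$ is standard Gaussian, $\mathbf 1=(1,\dots,1)$, and $\mathbf c,\mathbf w$ depend only on $U^0$ and the times. Let $\gamma_\sigma$ be the density of $\sigma\mathbf g$. The two densities differ by $D(\cdot-\mathbf c-\mathbf w)-D(\cdot-\mathbf c+\mathbf w)$, where
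$$D=2^{-N}\sum_{j=0}^N(-1)^j\binom Nj\gamma_\sigma(\cdot-\pi hj\mathbf 1).$$
This is an $N$th finite difference, and the $N$th Hermite polynomial has Gaussian $L^2$ norm $\sqrt{N!}$. Therefore
$$\|D\|_{L^1}\le\Big(\frac{\pi h}2\Big)^N\|\partial_{\mathbf 1}^N\gamma_\sigma\|_{L^1}\le\Big(\frac{\pi h}{2\tau}\Big)^N\sqrt{N!}\le2^{-N}\le\frac1{2n}.$$
The total variation for $n$ subjects is at most $1/2$. Hence $\mathcal R\ge ch^\beta$. ∎

### B.4. End of the proof of Theorem 1(ii)

By B.2, it remains to prove $\mathcal R\ge c\rho_1^\beta$ when $\rho=\rho_1$. In that case $\rho_1\ge1/m\ge\tau^2$.

Suppose first that $n\tau^{4\beta+d}\ge1$. Then $n\tau^{2\beta+d}\ge n^{2\beta/(4\beta+d)}$, so $\rho_1\le C\tau/\sqrt{\log(en)}$. Together with $\tau\le\sqrt{\rho_1}$, this gives $\rho_1\le C/\log(en)$. Theorem 2 now proves the claim.

Suppose from now on that $n\tau^{4\beta+d}<1$. Put
$$N=\lceil\log(e+n\tau^{2\beta+d})\rceil,\qquad h=c_*\tau/\sqrt N\asymp\rho_1 .$$
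Since $N\le C\log(e/\tau)$, we have $\tau\sqrt N\le C$. For a small constant $c_*\le1/4$, we can therefore fill a fixed fraction of $B_1$ with disjoint boxes $Q=x_Q+(0,3Nh)\times(0,h)^{d-1}$.

*Step 1: oscillating perturbations.* Let $\mathsf T$ denote translation by $he_1$, and define
$$\psi_Q=2^{-N}(I-\mathsf T)^N\sum_{j=0}^{2N-1}(-\mathsf T)^j\,\psi_0\big((\cdot-x_Q)/h\big).$$
This is a combination of $3N$ disjoint bumps in $Q$. The coefficients have modulus at most $1$, and the middle $N$ have modulus exactly $1$. Lemma 5 thus applies to $\psi=\sum_Q\theta_Q\psi_Q$, with constants independent of $N$. As before, $f_\psi|_Q$ depends only on $\theta_Q$, and $d_Q^2\ge c\kappa^2h^{2\beta}|Q|$.

The identity $(I-\mathsf T)F=h\,\partial_1\int_0^1F(\cdot-she_1)\,ds$ shows that
$$\psi_Q=(h/2)^N\partial_1^N\tilde\psi_Q,\tag{B.2}$$
where $\tilde\psi_Q$ is smooth, supported in $Q$, and bounded by $\|\psi_0\|_\infty$.

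*Step 2: reduction to one subject.* Take $U_i$ uniform on $B_3$ and $a_i=\Xi_\psi(U_i)$. Consider flipping $\theta_Q$. Fix a subject and reveal the last $d-1$ coordinates of its $U$. The flip matters only if they lie in the projection of $Q$, which has probability at most $Ch^{d-1}$.

In that case, the first coordinate $s$ of $U$ is uniform on an interval containing $[-2,2]$ in its interior. After subtracting $v_0t_{ij}$, the first coordinates of the observations form the vector
$$Y=s\mathbf 1+\sigma\big(\mathbf g+\mathbf w(s)\pm\mathbf q(s)\big).$$
Here $\mathbf q(s)=(\varepsilon/\sigma)(\psi_Q(U+t_{ij}v))_{j\le m}$, and $\mathbf w$ is the corresponding contribution of the other boxes. Define $\tilde{\mathbf q}$ from $\tilde\psi_Q$ in the same way. It vanishes for $|s|\ge2$.

By $\mathbf A_4$ and $h\ge c/m$, at most $CNhm$ of the points $U+t_{ij}v$ lie in $Q$. Hence, uniformly in $s$,
$$|\mathbf w|+|\mathbf q|\le\alpha_1:=C\kappa\tau^\beta\le1,\qquad|\mathbf q|+|\tilde{\mathbf q}|\le\alpha_2:=C\sqrt{Nh}\,\varepsilon/\tau.$$

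*Step 3: the Hellinger distance.* Take expectations under the reference model $Y=s\mathbf 1+\sigma\mathbf g$, and put
$$\ell_r=\exp\big(\mathbf g\cdot(\mathbf w+r\mathbf q)-\tfrac12|\mathbf w+r\mathbf q|^2\big),\qquad-1\le r\le1.$$
Relative to the reference law, the two laws of $Y$ have densities $p_\pm=\mathbb E[\ell_{\pm1}\mid Y]$. Jensen's inequality gives $\|1/p_+\|_2\le\|1/\ell_1\|_2\le C$. Their squared Hellinger distance is therefore at most
$$\mathbb E\frac{(p_+-p_-)^2}{p_+}\le C\|p_+-p_-\|_4^2.\tag{B.3}$$
We have $\ell_1-\ell_{-1}=\int_{-1}^1\ell_r\,(\mathbf g-\mathbf w-r\mathbf q)\cdot\mathbf q\,dr$ and $\|\ell_r-1\|_8\le C\alpha_1$. It follows that
$$\|p_+-p_-\|_4\le2\big\|\mathbb E[\mathbf g\cdot\mathbf q\mid Y]\big\|_4+C\alpha_1\alpha_2.\tag{B.4}$$

Let $\gamma$ be the standard Gaussian density on $\mathbb R^m$, and let $\mathbf e=\mathbf 1/\sqrt m$. Given $Y$, the density of $s$ on its interval is proportional to $\gamma(\mathbf g)$, where $\mathbf g=(Y-s\mathbf 1)/\sigma$ and $\partial_s\mathbf g=-\mathbf e/\tau$. Insert (B.2) and integrate by parts $N$ times in $s$. There are no boundary terms, and we obtain
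$$\mathbb E[\mathbf g\cdot\mathbf q\mid Y]=\Big(\frac h{2\tau}\Big)^N\mathbb E[\mathcal H\mid Y],\qquad\mathcal H=-\frac{\tilde{\mathbf q}(s)\cdot\partial_{\mathbf e}^N\nabla\gamma(\mathbf g)}{\gamma(\mathbf g)}.$$
For fixed $s$, the variable $\mathcal H$ is a polynomial of degree $N+1$ in $\mathbf g$. Decomposing $\tilde{\mathbf q}$ along $\mathbf e$ and its orthogonal complement shows that its $L^2$ norm is at most $\sqrt{(N+1)!}\,\alpha_2$.

By Gaussian hypercontractivity [19, Chapter 5], a polynomial of degree $j$ has $L^4$ norm at most $3^{j/2}$ times its $L^2$ norm. Using $(N+1)!\le(2N)^N$ and $c_*\le1/4$, we get
$$\big\|\mathbb E[\mathbf g\cdot\mathbf q\mid Y]\big\|_4\le\sqrt3\Big(\frac{h\sqrt{6N}}{2\tau}\Big)^N\alpha_2\le2e^{-N}\alpha_2.\tag{B.5}$$

*Step 4: conclusion.* Combine (B.3)–(B.5), average over the revealed coordinates, and sum over subjects. The squared Hellinger distance between the two laws of the full data is at most
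$$Cnh^{d-1}\alpha_2^2(e^{-2N}+\alpha_1^2)\le C\kappa^2\,n\tau^{2\beta+d}\,(e^{-2N}+\tau^{2\beta})\le C\kappa^2.$$
The first inequality uses $Nh^2\le\tau^2$. The second uses $n\tau^{2\beta+d}\le e^N$ and $n\tau^{4\beta+d}<1$. For small $\kappa$, the total variation is at most $1/2$. Assouad's lemma gives $\mathcal R\ge ch^\beta\ge c\rho_1^\beta$. ∎
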